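# A Short Proof of Polynomial-Time Priority-Proportional Clearing with Default Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider financial networks in which a defaulting bank loses part of its assets and pays its creditors by priority groups, proportionally within each group. Csáji, Mateiu, Popa, and Schlotter showed that such a network has a coordinate-wise maximal clearing vector, and that for rational input it can be computed in polynomial time, even if some endowments are negative. Their proof identifies the limit of an infinite payment–subsidy sequence by means of three linear programs.

We prove the same theorem with one linear program per iteration and one short lemma. We reverse the usual budget constraint: a bank known to pay less than it owes must pay *at least* its income, and the total payment is *minimized*. Throughout the algorithm this program is feasible, and each of its feasible solutions bounds the maximal clearing payments from above.

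## 1 Introduction

When a bank cannot meet its obligations, its creditors lose income and may default in turn. A clearing vector describes the payments that result, and computing one is the first step in evaluating any intervention in a financial market. Default costs, priorities among creditors, and negative endowments all complicate this task, because they make a bank's payments a discontinuous and non-concave function of its income.

The clearing theorem of Csáji, Mateiu, Popa, and Schlotter [2026, Theorems 1 and 2] states that, with all three features present, a coordinate-wise maximal clearing vector exists and can be found in polynomial time. We give a simpler proof of this theorem in its full generality. Their results on choosing a portfolio compression are separate statements, which we do not treat.

### 1.1 Related Work

**Proportional clearing.** Eisenberg and Noe [2001] introduced clearing vectors and obtained their existence from the fixed-point theorem of Tarski [1955]. Their fictitious default algorithm starts from full payment and discovers defaults in rounds. Rogers and Veraart [2013] extended it to default costs. The classical linear program maximizes payments subject to no bank paying more than its income. With negative endowments this program can be infeasible, and Calafiore et al. [2026] use a mixed integer program in that case.

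**Clearing with priorities.** The scheme of assuming that all priority groups are paid, and then withdrawing this assumption group by group, appears in the work of Elsinger [2009] on seniority. Kanellopoulos et al. [2024] treated priority-proportional clearing with default costs, by a procedure that passes to the limit of an infinite iteration.

The two works closest to ours obtain polynomial running time. Besting et al. [2026, Section 3.4], whose model has nonnegative endowments, implement the limit step by a sequence of feasibility programs and a descent through the priority groups. Csáji et al. [2026] allow negative endowments and repair the budget constraints with subsidies. In each iteration they minimize the subsidies, then minimize the payments, and then maximize the payments. Four lemmas show that this yields the limit of an auxiliary sequence, and a double induction compares these limits with the clearing vectors. We keep the descent through priority groups from these works. The program we solve and the proof of its correctness are different.

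**Monotone fixed points.** Our algorithm can be viewed as a strategy iteration. Gawlitza and Seidl [2007, 2011] compute extremal solutions of monotone equations by linear programming, changing strategy only on a strict improvement. Strictness plays a similar role here. Adjé et al. [2008] test whether a fixed point is extremal by perturbing it locally, and our lemma is an elementary argument of this kind.

### 1.2 Our contribution

The difficulty in a descent through priority groups is to find a bank for which the current assumption is too optimistic. Under the usual budget constraints, a wrong assumption can make the program infeasible, and infeasibility alone does not identify such a bank.

With the budget constraints reversed, this difficulty disappears. The solution of one iteration stays feasible in the next. An optimal solution either gives the maximal clearing vector, or contains a bank that pays more than the clearing rule prescribes, and any such bank may be moved down by one group. We therefore need no feasibility tests, subsidies, or limit points. Declaring a default and giving up a priority group become the same step, and negative endowments need no separate case.

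Section 2 describes the model and Section 3 contains the proof. The only outside result it uses is that rational linear programs can be solved in polynomial time [Khachiyan, 1979]. Appendix A, which the theorem does not need, shows that Gaussian elimination can replace the linear programming solver.

## 2 Preliminaries

Inequalities, minima, and maxima of vectors are taken coordinate-wise.

We use the model of Csáji et al. [2026]. A *financial market* $M=(N,L,e,\alpha,\beta)$ has a set $N$ of $n$ banks, liabilities $L_{ij}\ge 0$ with $L_{ii}=0$, endowments $e_i$ of arbitrary sign, and default cost parameters $\alpha_i,\beta_i\in[0,1]$. All numbers are rational and encoded in binary. Bank $i$ owes $L_i=\sum_j L_{ij}$ in total. Under payments $p=(p_{ij})$, its income without and with default costs is

$$
E_i^{\mathrm{nondef}}(p)=e_i+\sum_{j\in N}p_{ji},
\qquad
E_i^{\mathrm{def}}(p)=\alpha_ie_i+\beta_i\sum_{j\in N}p_{ji}.
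$$

**Priority-proportional clearing.** The creditors of bank $i$, that is, the banks $j$ with $L_{ij}>0$, are partitioned into nonempty *priority groups* $g_i^1,\dots,g_i^{k_i}$. A bank without creditors has $k_i=0$. Let the *threshold* $T_i^\ell$ be the total that $i$ owes to its first $\ell$ groups, so that

$$0=T_i^0<T_i^1<\dots<T_i^{k_i}=L_i.$$

If $i$ has an amount $t\in\mathbb R$ to distribute, then a creditor $j\in g_i^\ell$ receives

$$
\pi_{ij}(t)=L_{ij}\cdot\min\left\{1,\ \max\left\{0,\ \frac{t-T_i^{\ell-1}}{T_i^\ell-T_i^{\ell-1}}\right\}\right\}.
$$

We put $\pi_{ij}=0$ if $L_{ij}=0$. Each $\pi_{ij}$ is nondecreasing, and is affine on the closed interval between any two consecutive thresholds of $i$. It equals $0$ for $t\le0$ and $L_{ij}$ for $t\ge L_i$.

A vector $p$ is a *(priority-proportional) clearing vector* if for all $i,j\in N$,

$$
p_{ij}=\begin{cases}
L_{ij}&\text{if }E_i^{\mathrm{nondef}}(p)\ge L_i,\\
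\pi_{ij}\big(E_i^{\mathrm{def}}(p)\big)&\text{otherwise.}
\end{cases}
$$

It is *coordinate-wise maximal* if $p\ge p'$ for every clearing vector $p'$.

**Total payments.** We work with one number per bank, its total payment. For $x\in X=\prod_i[0,L_i]$, write $\pi(x)=(\pi_{ij}(x_i))_{i,j\in N}$ and $E_i(x)=E_i^{\mathrm{def}}(\pi(x))$. Define $\Phi\colon X\to X$ by

$$
\Phi_i(x)=\begin{cases}
L_i&\text{if }E_i^{\mathrm{nondef}}(\pi(x))\ge L_i,\\
\min\{L_i,\max\{0,E_i^{\mathrm{def}}(\pi(x))\}\}&\text{otherwise.}
\end{cases}
\tag{1}
$$

Both incomes are nondecreasing in $x$, and the first case of (1) gives the largest possible value. Hence $\Phi$ is nondecreasing. We can also read off from (1) that

$$
\Phi_i(x)\ge\min\{L_i,E_i(x)\},
\qquad\text{and}\qquad
\Phi_i(x)=E_i(x)\ \text{ whenever }\ 0<\Phi_i(x)<L_i.
\tag{2}
$$

Existence follows from Tarski's argument, which we include for completeness.

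**Observation 1.** *The map $\Phi$ has a fixed point $x^\star$ such that $x\le x^\star$ for every $x\in X$ with $x\le\Phi(x)$. The vector $\pi(x^\star)$ is the coordinate-wise maximal clearing vector.*

*Proof.* Let $x^\star$ be the supremum of the set $Y=\{x\in X:x\le\Phi(x)\}$, which contains $0$. Every $x\in Y$ satisfies $x\le\Phi(x)\le\Phi(x^\star)$, so $x^\star\le\Phi(x^\star)$. Applying $\Phi$ gives $\Phi(x^\star)\in Y$, and thus $\Phi(x^\star)=x^\star$. By (1), $\pi(x^\star)$ is a clearing vector.

Given any clearing vector $p$, define $x_i$ by the right-hand side of (1) with $p$ in place of $\pi(x)$. Then $p=\pi(x)$, and so $x=\Phi(x)$. It follows that $x\le x^\star$ and $p\le\pi(x^\star)$. ∎

## 3 Algorithm for the Maximal Clearing Vector

We can now state the theorem.

**Theorem 1** (Csáji et al. [2026, Theorems 1 and 2]). *Every financial market, with endowments of arbitrary sign and default cost parameters in $[0,1]$, has a coordinate-wise maximal priority-proportional clearing vector. For rational input, this vector can be computed in polynomial time.*

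By Observation 1, it remains to compute $x^\star$. For each bank $i$ we maintain a *level* $\gamma_i\in\{0,\dots,k_i\}$, the number of groups that we currently assume $i$ pays in full.

### 3.1 Upper Bounds for Fixed Levels

Given the levels $\gamma$, let $D=\{i\in N:\gamma_i<k_i\}$. The levels confine the total payment of bank $i$ to the interval

$$
[a_i,b_i]=\begin{cases}
[T_i^{\gamma_i},\,T_i^{\gamma_i+1}]&\text{if }i\in D,\\
[L_i,L_i]&\text{if }i\notin D.
\end{cases}
$$

Every $E_i$ is affine on the product of these intervals, so the following is a linear program:

$$
\begin{array}{rll}
\min&\sum_{i\in N}y_i\\[2pt]
\text{s.t.}&a_i\le y_i\le b_i&\forall i\in N,\\[2pt]
&y_i\ge E_i(y)&\forall i\in D.
\end{array}
\tag{$\mathrm{LP}_\gamma$}
$$

We call $\gamma$ *safe* if $x_i^\star<b_i$ for every $i\in D$. The strict inequality leaves these banks room to pay slightly more than they do in $x^\star$, which is the idea behind the next lemma.

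**Lemma 1.** *If $\gamma$ is safe, then every feasible solution $y$ of $\mathrm{LP}_\gamma$ satisfies $y\ge x^\star$.*

*Proof.* Let $d=\max\{x^\star-y,0\}$, and suppose that $S=\{i:d_i>0\}$ is nonempty. Each $i\in S$ has $y_i<x_i^\star\le L_i$, so it belongs to $D$, and

$$
0\le a_i\le y_i<x_i^\star<b_i\le L_i.
\tag{3}
$$

Choose $\varepsilon>0$ so small that $x'=x^\star+\varepsilon d$ satisfies $x'_i\le b_i$ for all $i\in S$. Along the segment from $x^\star-d$ to $x'$, each coordinate $i\in S$ stays in $[a_i,b_i]$, and the other coordinates are constant. Hence the segment lies in $X$, and every $E_i$ is affine on it.

Let $i\in S$. By (2) and (3), we have $E_i(x^\star)=x_i^\star$. Since $x^\star-d\le y$, we also have

$$E_i(x^\star-d)\le E_i(y)\le y_i=x_i^\star-d_i.$$

Extrapolating along the segment gives

$$
E_i(x')=E_i(x^\star)+\varepsilon\big(E_i(x^\star)-E_i(x^\star-d)\big)\ \ge\ x_i^\star+\varepsilon d_i=x_i',
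$$

so $\Phi_i(x')\ge x'_i$ by (2). For $i\notin S$, monotonicity gives $\Phi_i(x')\ge\Phi_i(x^\star)=x_i^\star=x'_i$.

Thus $x'\le\Phi(x')$, and Observation 1 yields $x'\le x^\star$. This contradicts $S\ne\emptyset$. ∎

### 3.2 The Full Algorithm

> **Algorithm 1: Maximal priority-proportional clearing**
>
> 1. Set $\gamma_i\gets k_i$ for every $i\in N$.
> 2. Compute an optimal solution $y$ of $\mathrm{LP}_\gamma$.
> 3. If $y\le\Phi(y)$, return $\pi(y)$.
> 4. Otherwise, choose any bank $i$ with $\Phi_i(y)<y_i$, set $\gamma_i\gets\gamma_i-1$, and go to Step 2.

*Proof of Theorem 1.*

**Invariant.** We show that whenever Step 2 is reached, $\gamma$ is safe and $\mathrm{LP}_\gamma$ is feasible. Since the feasible region is compact, an optimal solution then exists. Initially $D=\emptyset$, so $\gamma$ is safe and $(L_i)_{i\in N}$ is feasible.

Suppose that the invariant holds and Step 4 chooses bank $i$. As $\Phi_i(y)<y_i\le L_i$, property (2) gives

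$$
E_i(y)\le\Phi_i(y)<y_i.
\tag{4}
$$

This forces $y_i=a_i$. Otherwise we could decrease $y_i$ slightly and obtain a better feasible solution, because the income constraint of $i$ has slack by (4) and no bank's income increases. Lemma 1 now gives

$$
0\le x_i^\star=\Phi_i(x^\star)\le\Phi_i(y)<y_i=a_i=T_i^{\gamma_i}.
\tag{5}
$$

In particular $\gamma_i\ge1$, so the level can be decreased. After the decrease, $i$ belongs to $D$ and the upper endpoint of its interval is $y_i$. The new levels are therefore safe by (5), and $y$ is feasible for the new program by (4).

**Output.** When the algorithm stops, $y\le\Phi(y)$, so $y\le x^\star$ by Observation 1. Lemma 1 gives $y\ge x^\star$. Hence the output is $\pi(x^\star)$, the coordinate-wise maximal clearing vector.

**Running time.** Each execution of Step 4 decreases $\sum_i\gamma_i$ by one, so we solve at most $1+\sum_ik_i\le n^2$ programs. Each has $n$ variables and at most $3n$ inequalities. Its coefficients are computed from the input and $\gamma$ alone, and have polynomial encoding length. Each program is thus solved in polynomial time, and evaluating $\pi$ and $\Phi$ at its solution also takes polynomial time. ∎

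The following example shows why safety is defined by a strict inequality, and illustrates a run of the algorithm.

**Example 1.** Let two banks owe one unit to each other, with $\alpha_i=\beta_i=1$.

If $e=(0,0)$, then $x^\star=(1,1)$. The levels $\gamma=(0,0)$ satisfy $x^\star\le b$, yet $y=(0,0)$ is feasible, so Lemma 1 would fail under the weak inequality. Algorithm 1 never reaches these levels, as it stops in its first iteration.

If $e=(-\delta,0)$ with $0<\delta<1$, then $x^\star=(0,0)$. Iterating $\Phi$ from full payment takes at least $1/\delta$ steps to get there. Algorithm 1 computes $(1,1)$, $(1-\delta,1)$, and $(0,0)$, and then stops.

## 4 Summary and Open Questions

We have proved the clearing theorem of Csáji et al. by minimizing payments under reversed budget constraints. The proof uses only three properties of the functions $\pi_{ij}$: they are nondecreasing, they are affine between consecutive thresholds, and they equal $0$ for $t\le 0$ and $L_{ij}$ for $t\ge L_i$. It therefore also applies to the piecewise-linear payment functions of Besting et al. [2026], given explicitly by rational breakpoints and slopes. One takes as the thresholds of a bank all breakpoints of its payment functions.

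Besting et al. also compute the *minimal* clearing vector in polynomial time, for nonnegative endowments. Our argument does not dualize verbatim, because $\Phi$ takes the upper value at the jump caused by default costs. Is there an equally short proof of that result?

## A Solving the Linear Program by Gaussian Elimination

The program $\mathrm{LP}_\gamma$ asks for the least element of a polyhedron, as studied by Cottle and Veinott [1972], and the method of Chandrasekaran [1970] applies to it. We recall the argument in our notation.

**Proposition 1.** *If $\mathrm{LP}_\gamma$ is feasible, then an optimal solution can be found by solving at most $n$ nonsingular systems of $n$ linear equations.*

*Proof.* Let $\widehat E_i\colon\mathbb R^N\to\mathbb R$ be the affine expression for $E_i$ used in $\mathrm{LP}_\gamma$, with the payments of banks outside $D$ treated as constants. Its linear coefficients are nonnegative. For $U\subseteq D$, let

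$$
P_U=\{y\in\mathbb R^N:\ y\ge a,\ \ y_i\ge\widehat E_i(y)\ \text{ for all }i\in U\}.
$$

This polyhedron contains the feasible region of $\mathrm{LP}_\gamma$, is bounded from below, and is closed under coordinate-wise minima. A minimizer of $\sum_iy_i$ over $P_U$ is therefore its least element $y^U$, which is a vertex. Enlarging $U$ can only increase $y^U$.

Start with $U=\emptyset$ and $y^U=a$. While some $i\in D\setminus U$ has $\widehat E_i(y^U)>y_i^U$, add one such $i$ to $U$. Every later set $U'$ then satisfies

$$y_i^{U'}\ge\widehat E_i(y^{U'})\ge\widehat E_i(y^U)>a_i.$$

So for each set $U$ encountered, the only constraints of $P_U$ that can be tight at $y^U$ are

$$
y_i=\widehat E_i(y)\quad(i\in U),
\qquad
y_i=a_i\quad(i\notin U).
$$

A vertex has $n$ linearly independent tight constraints. Hence this system is nonsingular and its solution is $y^U$.

After at most $n$ additions the process stops with $y^U\in P_D$. The vector $y^U$ lies below every feasible solution of $\mathrm{LP}_\gamma$, and in particular below $b$. It is thus feasible and optimal. ∎

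Nonsingular rational linear systems can be solved in strongly polynomial time by Gaussian elimination [Edmonds, 1967]. With this implementation of Step 2, Algorithm 1 is strongly polynomial.
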